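\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{A small pole-shifting gain matrix $K$: dimension-free bounds for complex gains, and a linear gain for the internally controlled heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $A\in\C^{N\times N}$ and $B\in\C^{N\times M}$ form a controllable pair, the eigenvalues of $A+BK$ can be prescribed at will. We study how large $K$ has to be. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $[zI-A\ |\ gB]$, and let $r>0$, $r\ge\|A\|$. We show that if
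$$\sigma_1\cdots\sigma_{N-1}\,\sigma_N^2\ \ge\ (\kappa r)^{N+1}\quad\text{for all }z\in\C,$$
where $\kappa$ is an absolute constant, then any $N$ numbers of modulus at most $r$ are the eigenvalues of $A+BK$ for some complex matrix $K$ with $\|K\|\le g$. Conversely, this conclusion forces $\sigma_1\cdots\sigma_N\ge(r/\sqrt2)^N$ for all $z$. The exponent $2$ of $\sigma_N$ cannot be lowered. The same construction stabilizes the Dirichlet heat equation on a smooth bounded domain, from any nonempty open subset and at any large rate $\gamma$, by a real finite-rank feedback of norm $O(\gamma)$, with overshoot $e^{O(\sqrt\gamma)}$. The order $\gamma$ is optimal. The best bound on the gain previously known to us is $e^{O(\sqrt\gamma)}$.
\end{abstract}

\section{Introduction}

Given matrices $A\in\C^{N\times N}$ and $B\in\C^{N\times M}$, consider the controlled system
\begin{equation}\label{e1}
\dot x(t)=Ax(t)+Bu(t),\ t>0;\quad x(0)=x_0,
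\end{equation}
and close the loop by $u=Kx$. If the system is controllable, the pole-shifting theorem \cite{Wo} lets us choose the eigenvalues of $A+BK$ freely. In particular, for any $\gamma>0$ we can achieve
$$\|x(t)\|\le\mathcal C e^{-\gamma t}\|x_0\|,\quad t\ge0.$$
We call the operator norm $\|K\|$ the gain, and $\mathcal C$ the overshoot. The classical choice of $K$ comes from a Lyapunov equation. Munteanu \cite{Mu} replaced it by a closed formula in $N$ resolvents $(A+\gamma_kI)^{-1}$, with a view to large systems, such as those formed by the slow modes of a parabolic equation. For such systems one also needs to know how large the gain must be. This is the question we address.

Formulas and bounds for $K$ are given in \cite{KNV,MX}, in terms of the closed-loop eigenvectors and of the distance to uncontrollability. Numerical methods that seek a gain of small norm can be found in \cite{KP,SNNP}. An exact answer is known when $A=0$ and $B$ is square. By the theorems of Weyl \cite{We} and Horn \cite{Ho}, the poles can then be put anywhere in the disc $|z|\le r$ with $\|K\|\le g$ if and only if $r\le g|\det B|^{1/N}$. This case already shows that the usual formulas can be far from optimal. For $A=0$ and $B=\diag(1,\dots,1,2^{-N})$, both the Lyapunov gain and the gain of \cite{Mu} are multiples of $B^{-1}$. They need norm $2^N\gamma$ to move the poles to $-\gamma$, whereas $2\gamma$ is enough.

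In this work, we give a criterion of the same kind for general pairs, for complex gains and discs of radius $r\ge\|A\|$ (see Theorem \ref{t} below). Its constants depend neither on the matrices nor on their sizes. To our knowledge, no such criterion was available.

We then turn to the heat equation controlled from an open subset. Xiang \cite{Xi} obtained the decay rate $\gamma$ with a gain and an overshoot both bounded by $e^{C\sqrt\gamma}$. For related quantitative results, based on backstepping or on Riccati equations, see \cite{CN,GHMXZ,XXZ}. We keep this order of overshoot and reduce the gain to $C\gamma$, which is the least possible order (see Theorem \ref{th} below).

\section{Theory and the main result}

We write $\|\cdot\|$ for the Euclidean norm and for the induced operator norm, $H^*$ for the conjugate transpose, and $e_i$ for the coordinate vectors. If $H$ has no more rows than columns, we set
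$$h(H):=\det(HH^*)^{1/2},\qquad \sigma(H):=\min_{\|\psi\|=1}\|\psi H\|,$$
where $\psi$ is a row vector. Thus $h(H)$ is the product of the singular values of $H$, or the volume spanned by its rows, and $\sigma(H)$ is the least singular value. In this section, $C$ stands for absolute constants that may change from line to line.

\begin{definition}
We say that the disc of radius $r$ is assignable with gain $g$ if, for all $\mu_1,\dots,\mu_N\in\C$ of modulus at most $r$, there is $K\in\C^{M\times N}$ with $\|K\|\le g$ and $\det(zI-A-BK)=\prod_i(z-\mu_i)$.
\end{definition}

For $g>0$, let $H_g(z):=[zI-A\ |\ gB]$. By the Hautus test, \eqref{e1} is controllable exactly when $H_g(z)$ has full rank for every $z$. The usual quantitative form of this test is $\delta(g):=\inf_z\sigma(H_g(z))$, the distance from $\{A,gB\}$ to the uncontrollable pairs \cite{Ei}. We shall use two geometric means instead:
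$$\rho^+(g):=\inf_{z\in\C}h(H_g(z))^{1/N},\qquad
\rho^-(g):=\inf_{z\in\C}\big[h(H_g(z))\,\sigma(H_g(z))\big]^{1/(N+1)}.$$
They differ only in that the second counts the least singular value twice.

\begin{theorem}\label{t}
There is an absolute constant $\kappa\ge1$ such that the following hold for all $N,M,A,B$, all $g>0$ and all $r>0$ with $r\ge\|A\|$.
\begin{itemize}
\item[(i)] If $\rho^-(g)\ge\kappa r$, then the disc of radius $r$ is assignable with gain $g$.
\item[(ii)] If the disc of radius $r$ is assignable with gain $g$, then $\rho^+(g)\ge r/\sqrt2$. The same bound holds if, for a single $K$ with $\|K\|\le g$, all the eigenvalues of $A+BK$ have modulus at least $3r$.
\end{itemize}
Moreover, (i) becomes false if $[h\sigma]^{1/(N+1)}$ is replaced by $[h\sigma^s]^{1/(N+s)}$ with a fixed $s\in[0,1)$, even when $\kappa$ is allowed to depend on $N$.
\end{theorem}

Let us first comment on the statement. We have
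$$\rho^+\,(\delta/\rho^+)^{1/(N+1)}\le\rho^-\le\rho^+$$
for every controllable pair, so the two means agree within a factor $2$ unless $\delta<2^{-N}\rho^+$. Outside that case, and once $\rho^+(g)\ge2\kappa\|A\|$, the largest radius assignable with gain $g$ equals $\rho^+(g)$ up to absolute factors. The theorem also covers the problem of \cite{Mu} for large rates. To move all the poles into $\operatorname{Re}z\le-\gamma$ with gain $g$, where $\gamma\ge3\|A\|$, it is necessary that $\rho^+(g)\ge\gamma/(3\sqrt2)$, and sufficient that $\rho^-(g)\ge\kappa\gamma$. Finally, it tells us exactly when the gain stays bounded as the dimension grows.

\begin{corollary}\label{c}
Consider a family of pairs $\{A,B\}$ of arbitrary sizes, with $\|A\|\le1$ and $\|B\|\le1$. The unit disc is assignable with one and the same gain for all of them if and only if there is $c>0$ such that every pair of the family satisfies
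\begin{equation}\label{crit}
\tr BB^*\ge cN,\qquad \det\big[(zI-A)(zI-A)^*+BB^*\big]\ge c^N\quad\text{for all }z\in\C.
\end{equation}
\end{corollary}

The idea behind (i) is to connect the strongly actuated coordinates in series. Along such a chain the amplification factors multiply, while the norm of the feedback sees only one link at a time. The other coordinates are then driven by the end of the chain alone. Two ingredients are needed, and they are proved afterwards. Lemma \ref{l1} makes the other coordinates controllable by one input, at a price measured by $h$. Lemma \ref{l2} closes the loop exactly.

\begin{proof}[Proof of Theorem \ref{t}]
We begin with (ii). If $\|K\|\le g$, then $zI-A-BK$ is the product of $H_g(z)$ and a matrix of norm at most $\sqrt2$. Hence
\begin{equation}\label{nec}
|\det(zI-A-BK)|\le2^{N/2}h(H_g(z)).
\end{equation}
Given $z$, put all the poles at a point $\mu$ with $|\mu|=r$ and $|z-\mu|\ge r$. This gives the first claim. For the second, use \eqref{nec} when $|z|\le2r$, and $\sigma(H_g(z))\ge|z|-\|A\|\ge r$ otherwise.

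To obtain (i), we find absolute constants $C_1\ge2$ and $C_2\ge4$ with the following property. If $\|A\|\le1$ and $H(z):=[zI-A\ |\ B]$ satisfies
\begin{equation}\label{hyp}
h(H(z))\,\sigma(H(z))\ge C_2^{N+1}\quad\text{for all }z\in\C,
\end{equation}
then the unit disc is assignable with gain $C_1$. Applied to the pair $\{A/r,\ gB/(C_1r)\}$, this yields (i) with $\kappa=C_1C_2$. So assume \eqref{hyp}, and let $q$ be a monic polynomial of degree $N$ with zeros in the closed unit disc.

\smallskip
\emph{Step 1. Splitting the state.} Condition \eqref{hyp} depends on $B$ only through $BB^*$, and $(BB^*)^{1/2}=BU$ for some $U$ with $\|U\|\le1$. After a unitary change of coordinates, we may therefore assume that $B=\diag(b_1,\dots,b_N)$ with $b_1\ge\dots\ge b_N\ge0$.

Since $\sigma\le h^{1/N}$, we have $h(H(0))\ge C_2^N$. If $b_i<N/i$ for all $i$, then
$$h(H(0))\le\prod_i(1+b_i^2)^{1/2}\le2^{N/2}\frac{N^N}{N!}\le(\sqrt2\,e)^N<C_2^N,$$
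which is impossible. Let $m$ be the largest index with $b_m\ge N/m$. If $m=N$, then $K=B^{-1}(\diag(\mu_i)-A)$ works, where $\mu_i$ are the zeros of $q$. So let $n:=N-m\ge1$.

Split $x=(x_1,x_2)$ and $u=(u_1,u_2)$ in $\C^m\times\C^n$, and accordingly $A=(A_{ij})$ and $B=\diag(B_1,B_2)$. Put
$$D:=\diag(\max\{b_i,1\})_{i>m},\qquad \hat B:=[A_{21}\ |\ B_2D^{-1}]\in\C^{n\times N}.$$
Then $\|\hat B\|\le2$, and the choice of $m$ gives $\det D\le e^N$ and $\|D\|\le N$. Write $\hat h(z)$ and $\hat\sigma(z)$ for the values of $h$ and $\sigma$ at $[zI-A_{22}\ |\ \hat B]$.

Let $H'(z)$ consist of the last $n$ rows of $H(z)$. Up to signs, order and zero columns, it equals $[zI-A_{22}\ |\ \hat B]\diag(I,I,D)$. Hence $\sigma(H)\le\sigma(H')\le N\hat\sigma$, so the pair $\{A_{22},\hat B\}$ is controllable. The Cauchy--Binet formula gives $h(H')\le e^N\hat h$. For $|z|\le9$ and $i\le m$, the $i$th row of $H(z)$ has norm at most $10+b_i\le11b_i$. Adding these rows one at a time to $H'$, we deduce from \eqref{hyp} that
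\begin{equation}\label{red}
b_1\cdots b_m\,\hat h(z)\,\hat\sigma(z)\ge\frac{C_2^{N+1}}{N(11e)^N},\qquad|z|\le9.
\end{equation}

\emph{Step 2. The chain.} By Lemma \ref{l1} below, there is $F=\binom{F_1}{F_2}\in\C^{(m+n)\times n}$ with $\|F\|\le4$ such that the characteristic polynomial $p$ of $A_0:=A_{22}+\hat BF$ satisfies
\begin{equation}\label{der}
|p'(a)|\ge C^{-n}\hat h(a)>0\quad\text{at every zero $a$ of }p.
\end{equation}
Note that $\|A_0\|\le9$. Let $q_1$ be the quotient in the Euclidean division of $q$ by $p$. By Lemma \ref{l2}(a), its zeros $\zeta_1,\dots,\zeta_m$ have modulus at most $180N/m\le180b_m$. Put $\alpha_i:=200b_i$ for $i\le m$. Let $J$ be the lower bidiagonal matrix with diagonal $\zeta_1,\dots,\zeta_m$ and subdiagonal $\alpha_2,\dots,\alpha_m$. Then $\|B_1^{-1}J\|\le380$.

Let $\xi=(\xi_1,\xi_2)\in\C^m\times\C^n$, with $\|\xi\|\le1/2$, be a vector to be chosen later, and set $S:=I+\xi_1e_m^\top$. We define a new variable $w\in\C^m$ and the control $u_2$ by
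$$x_1=Sw+F_1x_2,\qquad u_2:=D^{-1}(F_2x_2+\xi_2w_m).$$
Since $\|S^{-1}\|\le2$, we have $\|w\|+\|u_2\|\le C\|x\|$. The second block of \eqref{e1} becomes
\begin{equation}\label{x2}
\dot x_2=A_0x_2+A_{21}w+\hat B\xi\,w_m.
\end{equation}
For a scalar input $v$, set
$$u_1:=B_1^{-1}\big[S(Jw+\alpha_1e_1v)+F_1\dot x_2-A_{11}x_1-A_{12}x_2\big],$$
where $\dot x_2$ stands for the right side of \eqref{x2}. The first block of \eqref{e1} becomes
\begin{equation}\label{w}
\dot w=Jw+\alpha_1e_1v.
\end{equation}
As $b_m\ge1$ is the least diagonal entry of $B_1$, we have $\|B_1^{-1}\|\le1$ and
$$\|B_1^{-1}SB_1\|=\|I+b_mB_1^{-1}\xi_1e_m^\top\|\le3/2.$$
It follows that
\begin{equation}\label{u}
\|u\|\le C(\|x\|+|v|),
\end{equation}
with $C$ independent of $C_2$.

\smallskip
\emph{Step 3. Keeping only the end of the chain.} Define $Z\in\C^{n\times m}$ through its columns,
$$Z_1:=0,\qquad Z_{i+1}:=\alpha_{i+1}^{-1}\big[(A_0-\zeta_iI)Z_i-A_{21}e_i\big],\quad 1\le i<m.$$
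Since $\alpha_{i+1}\ge200N/m$, induction gives $\|Z_i\|\le1$. The first $m-1$ columns of $A_{21}+ZJ-A_0Z$ vanish. Call the last one $\beta_0$, and note that it does not depend on $\xi$. By \eqref{x2}, \eqref{w} and $Ze_1=0$, the variable $y:=x_2+Zw$ satisfies
\begin{equation}\label{y}
\dot y=A_0y+\beta w_m,\qquad\beta:=\beta_0+\hat B\xi.
\end{equation}
The map $x\mapsto(w,y)$ is invertible, and $\|y\|\le C\sqrt N\|x\|$.

For each zero $a$ of $p$, let $\psi_a$ be a unit row vector with $\psi_aA_0=a\psi_a$. Then $\psi_a(aI-A_{22})=\psi_a\hat BF$, so $\hat\sigma(a)\le5\|\psi_a\hat B\|$. Let $\xi$ be a centered complex Gaussian vector with covariance $I/(16N)$. By Markov's inequality, $\|\xi\|>1/2$ has probability at most $1/4$. The number $\psi_a\beta$ is a complex Gaussian of variance $\|\psi_a\hat B\|^2/(16N)$. Bounding its density by its maximum, we see that $|\psi_a\beta|\le\|\psi_a\hat B\|/(8N)$ has probability at most $1/(4N)$. So we can fix $\xi$ with $\|\xi\|\le1/2$ and
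\begin{equation}\label{psi}
|\psi_a\beta|\ge\frac{\hat\sigma(a)}{40N}\quad\text{at every zero $a$ of }p.
\end{equation}

\emph{Step 4. Closing the loop.} Take $v:=\ell y$, where
\begin{equation}\label{ell}
\ell:=-\frac1{\alpha_1\cdots\alpha_m}\sum_{p(a)=0}\frac{q(a)}{p'(a)}\,\frac{\psi_a}{\psi_a\beta}.
\end{equation}
Now $u=Kx$ for a matrix $K$. By Lemma \ref{l2}(b), the closed loop \eqref{w}, \eqref{y} has the characteristic polynomial $q$, and so has $A+BK$. Since $|q(a)|\le10^N$, the estimates \eqref{red}, \eqref{der} and \eqref{psi} give $\|\ell\|\le(C/C_2)^N$. For a large enough absolute constant $C_2$, we get $|v|\le\|x\|$. Then \eqref{u} bounds $\|K\|$ by an absolute constant $C_1$. This proves (i).

\smallskip
\emph{Step 5. Sharpness.} The example is of the kind used for B\'ezout's identity in \cite{FHRT}. Fix $n\ge2$ with $n(1-s)>1$, let $0<\varepsilon\le1/2$, and consider the single-input system of order $N=n+1$
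$$\dot x_1=u,\qquad\dot x_2=-\varepsilon^nx_1,\qquad\dot x_3=x_2+\varepsilon^{n-1}x_1,\qquad\dot x_j=x_{j-1}\quad(4\le j\le N).$$
Here $\|A\|\le2=:r$ and $\det(zI-A)=z^N$. With $f(z):=\varepsilon^{n-1}(z-\varepsilon)$, we have
$$\nu(z):=\adj(zI-A)B=\big(z^n,\ -\varepsilon^nz^{n-1},\ f(z)z^{n-2},\ \dots,\ f(z)\big)^\top.$$
The closed-loop polynomial is $z^N-K\nu(z)$. If it equals $z^N-1$, the coefficient of $z^n$ gives $K_1=0$, and then $z=\varepsilon$ gives $K_2=-\varepsilon^{1-2n}$. So the disc of radius $r$ is not assignable with gain $g:=\varepsilon^{1-2n}/2$.

On the other hand, $\max\{|z|^n,|f(z)|\}\ge(\varepsilon/2)^n$ for all $z$. Thus $h(H_g(z))\ge g\|\nu(z)\|\ge g(\varepsilon/2)^n$, and likewise $h(H_1(z))\ge(\varepsilon/2)^n$. We have $\|H_1(z)\|\le6$ for $|z|\le3$, and $\sigma(H_1(z))\ge1$ otherwise. Hence $\sigma(H_g(z))\ge\sigma(H_1(z))\ge(\varepsilon/12)^n$. Therefore $\inf_zh\sigma^s\ge c_n\varepsilon^{1-n(1-s)}$ with $c_n>0$, and this tends to infinity as $\varepsilon\to0$.
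\end{proof}

\begin{proof}[Proof of Corollary \ref{c}]
Let the unit disc be assignable with gain $g\ge1$. Then $h(H_1)\ge g^{-N}h(H_g)\ge(\sqrt2g)^{-N}$, by (ii). Putting all the poles at $1$, or all at $-1$, we obtain $K$ with
$$N\le|\tr BK|\le g\,(N\tr BB^*)^{1/2}.$$
This gives \eqref{crit}.

Conversely, assume \eqref{crit}. We check that $\rho^-(g)\ge\kappa$ for some $g\ge1$ depending only on $c$. If $|z|\ge\kappa+1$, all the singular values of $H_g(z)$ are at least $\kappa$. Otherwise $W:=H_1(z)H_1(z)^*$ has norm at most $(\kappa+3)^2$, so $\sigma(H_g)^2\ge c^N(\kappa+3)^{-2N}$. Put $\tau:=(g^2-1)/(\kappa+3)^2$. As $1+\tau x\ge(1+\tau)^x$ for $x\in[0,1]$,
$$h(H_g)^2=\det W\,\det\big(I+(g^2-1)B^*W^{-1}B\big)\ge c^N\det(I+\tau B^*B)\ge c^N(1+\tau)^{cN}.$$
For $g$ large, $h(H_g)\sigma(H_g)\ge\kappa^{2N}\ge\kappa^{N+1}$, and (i) applies.
\end{proof}

It remains to prove the two lemmas. The first is a quantitative substitute for Heymann's reduction to one input \cite{He}. The area argument at the end of its proof is adapted from Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}, who used it to bound eigenvalue condition numbers.

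\begin{lemma}\label{l1}
Let $\{A,B\}$ be a controllable pair with $A\in\C^{n\times n}$, $\|A\|\le1$ and $\|B\|\le2$, and write $h(z):=h([zI-A\ |\ B])$. Then there is $F$ with $\|F\|\le4$ such that $p(z):=\det(zI-A-BF)$ satisfies $|p'(a)|\ge C^{-n}h(a)$ at each of its zeros $a$.
\end{lemma}

\begin{proof}
As in Step 1, we may assume that $B$ is square. Let $F$ have independent centered complex Gaussian entries with $\mathbb E|F_{ij}|^2=1/n$. A real $n\times n$ standard Gaussian matrix has expected norm at most $2\sqrt n$, see \cite{DS}. Hence $\mathbb E\|F\|\le2\sqrt2$, and the event $\mathcal E:=\{\|F\|\le4\}$ has probability at least $1/4$. We claim that
\begin{equation}\label{ball}
\mathbb P\big(\mathcal E\cap\{|p(z)|\le\varepsilon h(z)\}\big)\le C^n\varepsilon^2\qquad\text{for all }z\in\C,\ 0<\varepsilon<2^{-n}.
\end{equation}

Fix $z$, and write $H:=[zI-A\ |\ B]=(HH^*)^{1/2}[W_1\ |\ W_2]$. Then $W_1W_1^*+W_2W_2^*=I$. So there are unitary matrices $U,V_1,V_2$ with
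$$W_1=U\diag(c_i)V_1,\qquad W_2=U\diag(s_i)V_2,$$
where $0\le s_1\le\dots\le s_n\le1$ and $c_i=(1-s_i^2)^{1/2}$. The matrix $G:=-V_2FV_1^*$ has the same law and the same norm as $F$, and
$$\frac{|p(z)|}{h(z)}=|\det X|,\qquad X:=\diag(c_i)+\diag(s_i)G.$$
The rows of $X$ are independent. Let $k$ be the number of indices with $s_i>1/10$. On $\mathcal E$, the first $n-k$ rows form a matrix whose singular values are at least $\sqrt{0.99}-0.4>1/2$. Thus, on $\mathcal E$,
$$|\det X|\ge2^{-n}d_1\cdots d_k,$$
where $d_j$ is the distance from row $n-j+1$ to the span of the preceding rows. If $k=0$, the event in \eqref{ball} is empty.

Let $k\ge1$. Given the preceding rows, $d_j$ is at least the norm of a Gaussian vector in $\C^j$ with covariance $\tau I$, where $\tau\ge1/(100n)$. A centered ball has the largest Gaussian measure among its translates \cite{An}. So, conditionally on the preceding rows,
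$$\mathbb P(d_1\le x)\le100n\,x^2,\qquad\mathbb E\,d_j^{-2}\le\frac{100n}{j-1}\quad(j\ge2).$$
Integrating over the rows from the last one backwards, we get
$$\mathbb P(d_1\cdots d_k\le2^n\varepsilon)\le4^n\varepsilon^2\frac{(100n)^k}{(k-1)!}\le n(400e)^n\varepsilon^2.$$
This proves \eqref{ball}.

Let $\mathcal A_\varepsilon$ be the area of the set $\{|z|\le10:\ |p(z)|\le\varepsilon h(z)\}$. By Fubini's theorem, $\mathbb E[\mathbf 1_{\mathcal E}\,\varepsilon^{-2}\mathcal A_\varepsilon]\le100\pi C^n$. On $\mathcal E$, every zero $a$ of $p$ satisfies $|a|\le9$. The function $h$ is continuous and, by controllability, positive. So, for any $R<h(a)/|p'(a)|\le\infty$, this set contains the disc $|z-a|\le R\varepsilon$ once $\varepsilon$ is small. Fatou's lemma gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{p(a)=0}\frac{h(a)^2}{|p'(a)|^2}\Big]\le100\,C^n.$$
Hence the maximum is at most $400\,C^n$ for some $F$ in $\mathcal E$.
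\end{proof}

In the second lemma, the row \eqref{ell} is a multiple of the one given by Ackermann's formula \cite{Ac}, written in terms of eigenvectors.

\begin{lemma}\label{l2}
Let $m,n\ge1$, let $p$ be the characteristic polynomial of $A_0\in\C^{n\times n}$, and let $q$ be monic of degree $m+n$. Write $q=q_1p+q_0$ with $\deg q_0<n$.
\begin{itemize}
\item[(a)] If the zeros of $p$ and $q$ have modulus at most $R$, where $R>0$, then those of $q_1$ have modulus at most $20R(m+n)/m$.
\item[(b)] Assume that $A_0$ has simple eigenvalues $a$, with left eigenvectors $\psi_a$, and that $\beta\in\C^n$ satisfies $\psi_a\beta\ne0$ for all $a$. Let $\alpha_1,\dots,\alpha_m>0$. Let $J$ be tridiagonal, with subdiagonal $\alpha_2,\dots,\alpha_m$ and characteristic polynomial $q_1$, and let $\ell$ be given by \eqref{ell}. Then $q$ is the characteristic polynomial of
$$L:=\begin{pmatrix}J&\alpha_1e_1\ell\\ \beta e_m^\top&A_0\end{pmatrix}.$$
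\end{itemize}
\end{lemma}

\begin{proof}
(a) We may take $R=1$. Put $N:=m+n$ and
$$f(w):=\frac{\prod_i(1-\mu_iw)}{\prod_j(1-a_jw)},$$
where $\mu_i$ and $a_j$ are the zeros of $q$ and $p$. Then $q(z)/p(z)=z^mf(1/z)$. So $q_1(z)=z^mf_m(1/z)$, where $f_m$ is the Taylor polynomial of $f$ of order $m$ at $0$. For $|w|\le1/2$, we have $\big|\log|f(w)|\big|\le4N|w|$. In particular, $|f|\le e^{2m}$ on the circle $|w|=m/(2N)$. For $|w|\le m/(20N)$, Cauchy's estimates give
$$|f(w)-f_m(w)|\le e^{2m}\sum_{j>m}10^{-j}<e^{-m/5}\le|f(w)|.$$
Hence $f_m$ has no zero in this disc.

(b) The $(m,1)$ entry of $(zI-J)^{-1}$ is $\alpha_2\cdots\alpha_m/q_1(z)$. Taking a Schur complement, we find
$$\det(zI-L)=q_1(z)p(z)-\alpha_1\cdots\alpha_m\,p(z)\,\ell(zI-A_0)^{-1}\beta.$$
Since $q(a)=q_0(a)$ at the zeros of $p$, formula \eqref{ell} gives
$$-\alpha_1\cdots\alpha_m\,\ell(zI-A_0)^{-1}\beta=\sum_a\frac{q_0(a)}{p'(a)(z-a)}=\frac{q_0(z)}{p(z)}.$$
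Therefore $\det(zI-L)=q_1p+q_0=q$.
\end{proof}

\section{Application to the heat equation}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. In the real space $L^2(\Omega)$, consider
\begin{equation}\label{heat}
\partial_t\theta=\Delta\theta+\mathbf 1_\omega u\ \text{ in }\Omega,\qquad\theta=0\ \text{ on }\partial\Omega,\qquad\theta(0)=\theta_0.
\end{equation}
From now on, $c$ and $C$ are positive constants depending only on $\Omega$ and $\omega$.

\begin{theorem}\label{th}
There are $C,\gamma_0>0$ such that the following hold for every $\gamma\ge\gamma_0$.
\begin{itemize}
\item[(i)] There is a finite-rank operator $K$ on $L^2(\Omega)$, with $\|K\|\le C\gamma$, such that the solutions of \eqref{heat} with $u=K\theta$ satisfy
$$\|\theta(t)\|\le e^{C\sqrt\gamma}e^{-\gamma t}\|\theta_0\|,\quad t\ge0.$$
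\item[(ii)] If a bounded feedback $K$ gives $\|\theta(t)\|\le\mathcal Ce^{-\gamma t}\|\theta_0\|$ for all $\theta_0$ and $t\ge0$, then $\|K\|\ge\gamma/C$. If moreover $\omega$ is not dense in $\Omega$, then $\mathcal C\|K\|\ge e^{\sqrt\gamma/C}$.
\end{itemize}
\end{theorem}

Thus the least gain has the same order as when the control acts on the whole of $\Omega$. The exponential price of localization can be paid by the overshoot alone.

Let $0<\lambda_1\le\lambda_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\varphi_j$. For $\Lambda\ge1$, let $N$ be the number of eigenvalues $\lambda_j\le\Lambda$, let $E$ be the span of $\varphi_1,\dots,\varphi_N$, and let $P$ be the orthogonal projection onto $E$. We shall use three known results.
\begin{itemize}
\item[(W)] Weyl's law with sharp remainder \cite{Ph,Se}: $N=c_\Omega\Lambda^{d/2}+O(\Lambda^{(d-1)/2})$, with $c_\Omega>0$.
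\item[(S)] The spectral inequality \cite{LR,LZ}: $\|\mathbf 1_\omega x\|\ge\varepsilon\|x\|$ for all $x\in E$, where $\varepsilon:=e^{-C\sqrt\Lambda}$.
\item[(R)] Restricted invertibility \cite{BT}, in the form of \cite{SS}: let $T$ be a linear map from $\R^N$ to a Euclidean space, with $\|T\|\le1$, and put $\tau:=\tr T^*T$. Then there is a set $\mathcal S$ of at least $\lfloor\tau/4\rfloor$ indices such that $\|Tx\|^2\ge\frac{\tau}{4N}\|x\|^2$ for all $x$ supported in $\mathcal S$.
\end{itemize}
The plan is to split the $N$ slow modes into independent systems of size $O(\sqrt\gamma)$, and to give each one its own chain. These systems are diagonal, so Lemma \ref{l1} is not needed and the gain is real. Their small size is what controls the overshoot.

\begin{proof}[Proof of Theorem \ref{th}]
Put $\Lambda:=2\gamma$, which we assume large. Rescale time by $s=\Lambda t$, and divide the control by $\Lambda$. Then $x:=P\theta$ solves $\dot x=Ax+Bu$ in $E$, where
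$$A:=\Lambda^{-1}\Delta|_E,\qquad B:=P\mathbf 1_\omega.$$
By (S), $B$ has a right inverse $B^+$ with $\|B^+\|\le1/\varepsilon$. We shall find $K_0:E\to L^2(\Omega)$ such that
\begin{equation}\label{goal}
\|K_0\|\le C,\qquad\|e^{s(A+BK_0)}\|\le e^{C\sqrt\Lambda}e^{-s/2},\quad s\ge0.
\end{equation}

\emph{Step 1. A fixed fraction of the modes can be driven freely.} Fix a nonzero real function in $C_c^\infty((0,1)^d)$. Place rescaled copies of it in disjoint cubes of side $C/\sqrt\Lambda$ inside $\omega$. For $C$ large, they span a space $\mathcal V\subset C_c^\infty(\omega)$ with
$$\dim\mathcal V\ge cN,\qquad\|\Delta f\|\le\tfrac12\Lambda\|f\|\quad(f\in\mathcal V).$$
In particular, $\|(I-P)f\|\le\|f\|/2$ on $\mathcal V$. Let $Q$ be the orthogonal projection onto $\mathcal V$. Then $\sum_{j\le N}\|Q\varphi_j\|^2=\tr QPQ\ge\frac34\dim\mathcal V$. By (R), there is $\mathcal S\subset\{1,\dots,N\}$, with $|\mathcal S|\ge cN$, such that $\|Qx\|\ge c\|x\|$ on $E_1:=\operatorname{span}\{\varphi_j:j\in\mathcal S\}$.

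Let $P_1$ be the orthogonal projection onto $E_1$, and let $E_2:=E\ominus E_1$. The map
$$\Phi:=Q\,(P_1Q|_{E_1})^{-1}:E_1\to\mathcal V$$
satisfies $P_1\Phi=I$ and $\|\Phi\|\le C$. Each $x\in E$ is uniquely written as $x=P\Phi w+y$, with $w=P_1x\in E_1$ and $y\in E_2$. This change of variables and its inverse have norm at most $C$. For $v_1\in E_1$ and $v_2\in E_2$, put
$$u:=\Phi v_1-\Lambda^{-1}\Delta\Phi w+\varepsilon B^+v_2.$$
Then $\|u\|\le C(\|w\|+\|v_1\|+\|v_2\|)$. The first two terms are supported in $\omega$, and $P$ commutes with $\Delta$. Hence $Ax+Bu=P\Phi v_1+Ay+\varepsilon v_2$, that is,
\begin{equation}\label{dec}
\dot w=v_1,\qquad\dot y=Ay+\varepsilon v_2.
\end{equation}

\emph{Step 2. Splitting into small systems.} By (W), there is an integer $k$, comparable to $\Lambda^{(d-1)/2}$, such that no closed interval of length $1$ contains more than $k$ of the numbers $\sqrt{\lambda_1},\dots,\sqrt{\lambda_N}$. So $\sqrt{\lambda_{j+k}}-\sqrt{\lambda_j}>1$ whenever $j+k\le N$. Divide the indices outside $\mathcal S$ into $k$ classes, according to their residues modulo $k$. Divide $\mathcal S$ into $k$ parts whose sizes differ by at most one, and pair the parts with the classes. Then \eqref{dec} is the orthogonal sum of $k$ systems
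$$\dot w=v_1\ \text{ in }\R^m,\qquad\dot y=A_0y+\varepsilon v_2\ \text{ in }\R^n,$$
with $c\sqrt\Lambda\le m\le C\sqrt\Lambda$ and $n\le\sqrt\Lambda+1$. Here $A_0=\diag(a_1,\dots,a_n)$, with $a_i\in[-1,0)$ and $|a_i-a_j|\ge|i-j|^2/\Lambda$. Since $j!\,\Lambda^{-j/2}\ge e^{-\sqrt\Lambda}$ for all $j\ge0$, the characteristic polynomial $p$ of $A_0$ satisfies
\begin{equation}\label{sep}
|p'(a_i)|\ge\frac{\big((i-1)!\,(n-i)!\big)^2}{\Lambda^{n-1}}\ge e^{-4\sqrt\Lambda}.
\end{equation}

\emph{Step 3. One chain for each system.} If $n=0$, take $v_1=-w$. Otherwise, apply Lemma \ref{l2} with $q(z)=(z+1)^{m+n}$. The polynomial $q_1$ is real, and its zeros have modulus at most $20(m+n)/m\le C$. Let $\alpha$ be a constant larger than this bound, and take $\alpha_1=\dots=\alpha_m=\alpha$. Let $J$ be the real tridiagonal, block lower triangular matrix whose subdiagonal entries all equal $\alpha$, and whose diagonal blocks are
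$$(\zeta)\qquad\text{or}\qquad\begin{pmatrix}\operatorname{Re}\zeta&-(\operatorname{Im}\zeta)^2/\alpha\\ \alpha&\operatorname{Re}\zeta\end{pmatrix},$$
one for each real zero $\zeta$ and one for each nonreal pair $\zeta,\overline\zeta$ of zeros of $q_1$, counted with multiplicity. Its characteristic polynomial is $q_1$, and $\|J\|\le3\alpha$.

Take $\beta:=\varepsilon n^{-1/2}(1,\dots,1)^\top$. The row $\ell$ in \eqref{ell} is real. By \eqref{sep} and $|q(a_i)|\le1$,
$$\|\ell\|\le\alpha^{-m}\,n\,\varepsilon^{-1}e^{4\sqrt\Lambda}.$$
As $m\ge c\sqrt\Lambda$, we can fix $\alpha$, independently of $\Lambda$, so that $\|\ell\|\le1$. The feedback
$$v_1=Jw+\alpha e_1\ell y,\qquad v_2=\varepsilon^{-1}\beta w_m$$
has norm at most $C$, and the closed loop is the matrix $L$ of Lemma \ref{l2}. Thus $\|L+I\|\le C$, with $C\ge1$, and $(L+I)^{m+n}=0$. It follows that
$$\|e^{sL}\|\le e^{-s}\sum_{j<m+n}\frac{(Cs)^j}{j!}\le(2C)^{m+n}e^{-s/2}.$$
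Taking the orthogonal sum and going back to the variable $x$, we obtain \eqref{goal}.

\smallskip
\emph{Step 4. The fast modes.} In the original time, take $K:=\Lambda K_0P$. Then $\|K\|\le C\gamma$ and $\|P\theta(t)\|\le e^{C\sqrt\gamma}e^{-\gamma t}\|\theta_0\|$. By Duhamel's formula,
$$\|(I-P)\theta(t)\|\le e^{-2\gamma t}\|\theta_0\|+C\gamma\int_0^te^{-2\gamma(t-t')}\|P\theta(t')\|\,dt'\le(1+Ce^{C\sqrt\gamma})e^{-\gamma t}\|\theta_0\|.$$
This proves (i).

\smallskip
\emph{Step 5. The lower bounds.} Let $K$ be as in (ii), and let $\mathcal T(t)$ be the complexified closed-loop semigroup. Put $g:=\max\{\|K\|,1\}$ and $\Theta(t):=\tr e^{t\Delta}$. We write $\|\cdot\|_1$ for the trace norm, and refer to \cite{Si} for the facts on it used below. By H\"older's inequality for Schatten norms, the $j$th term of the Dyson series of $\mathcal T(t)$ has trace norm at most $(gt)^j\Theta(t)/j!$. So
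$$\|\mathcal T(t)-e^{t\Delta}\|_1\le(e^{gt}-1)\Theta(t).$$
The eigenvalues $\nu_i$ of $\mathcal T(t/2)$ have modulus at most $e^{-\gamma t/2}$. By Lidskii's theorem and Weyl's inequality $\sum_i|\nu_i|\le\|\mathcal T(t/2)\|_1$,
$$(2-e^{gt})\Theta(t)\le|\tr\mathcal T(t)|\le\sum_i|\nu_i|^2\le e^{-\gamma t/2}e^{gt/2}\Theta(t/2).$$
By (W), $\Theta(t/2)\le C\Theta(t)$ for $0<t\le1$. Taking $t=1/(2g)$, we get $\gamma\le Cg$. For $\gamma$ large, this means $\|K\|\ge\gamma/C\ge1$.

If $\omega$ is not dense, fix $\theta_0\in C_c^\infty(\Omega)$ of norm $1$, supported at a distance $\eta>0$ from $\omega$. The Davies--Gaffney estimate \cite{Da} gives $\|\mathbf 1_\omega e^{t\Delta}\theta_0\|\le e^{-\eta^2/(4t)}$. Also,
$$\langle e^{t\Delta}\theta_0,\theta_0\rangle=\langle\theta(t),\theta_0\rangle-\int_0^t\big\langle K\theta(t'),\mathbf 1_\omega e^{(t-t')\Delta}\theta_0\big\rangle\,dt'.$$
For $t=\gamma^{-1/2}$ and $\gamma$ large, this yields $\frac12\le\mathcal Ce^{-\sqrt\gamma}+\mathcal C\|K\|e^{-\eta^2\sqrt\gamma/4}$. The last claim follows.
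\end{proof}

Switching between rates, as in \cite{CN,Xi}, now steers the state to zero with a gain that grows only polynomially.

\begin{corollary}
For $0<T\le1$, there is a piecewise constant finite-rank feedback $K(t)$, $0\le t<T$, with $\|K(t)\|\le C(T-t)^{-2}$, such that every solution of \eqref{heat} with $u=K(t)\theta$ tends to $0$ as $t\to T$.
\end{corollary}

\begin{proof}
Let $C_0$ be the constant of Theorem \ref{th}(i), and put $R:=\max\{4C_0,\sqrt{\gamma_0}\}$ and $\tau_j:=2^{-j}T$, $j\ge1$. On $[T-2\tau_j,T-\tau_j)$, use the feedback for the rate $(R/\tau_j)^2$. Its norm is at most $4C_0R^2(T-t)^{-2}$ there. Across this interval, $\|\theta\|$ is multiplied by at most $e^{-3C_0R/\tau_j}$. During the next one, it grows by a factor of at most $e^{2C_0R/\tau_j}$, so it stays below $e^{-C_0R/\tau_j}\|\theta_0\|$.
\end{proof}

\section{Conclusions}

For discs of radius at least $\|A\|$, the gain needed to place the poles is governed by geometric means of the singular values of the Hautus matrix, with absolute constants. This characterizes the families of normalized systems whose poles can be placed with a gain independent of the dimension. Combined with the spectral decomposition method, the construction lowers the gain for rapid internal stabilization of the heat equation to the optimal order $\gamma$.

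Three limits should be kept in mind. Theorem \ref{t} provides a complex gain even for real data, and we have not proved a real version of it. It bounds the gain only, and the assigned poles may be very sensitive to perturbations. Finally, Theorem \ref{th} uses the interior of $\omega$ to hold the chains, so it does not cover boundary controls.

\begin{thebibliography}{99}
\small
\bibitem{Ac} J. Ackermann, Der Entwurf linearer Regelungssysteme im Zustandsraum, Regelungstechnik 20 (1972), 297--300.
\bibitem{An} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955), 170--176.
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, Comm. Pure Appl. Math. 74 (2021), 2114--2131.
\bibitem{BT} J. Bourgain, L. Tzafriri, Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel J. Math. 57 (1987), 137--224.
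\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, Arch. Ration. Mech. Anal. 225 (2017), 993--1023.
\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317--366.
\bibitem{Da} E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, J. Anal. Math. 58 (1992), 99--119.
\bibitem{Ei} R. Eising, Between controllable and uncontrollable, Systems Control Lett. 4 (1984), 263--264.
\bibitem{FHRT} E. Fricain, A. Hartmann, W. T. Ross, D. Timotin, An analytic approach to estimating the solutions of B\'ezout's polynomial identity, preprint, 2023.
\bibitem{GHMXZ} L. Gagnon, A. Hayat, S. Marx, S. Xiang, C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941.
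\bibitem{He} M. Heymann, Comments on ``On pole assignment in multi-input controllable linear systems'', IEEE Trans. Automat. Control 13 (1968), 748--749.
\bibitem{Ho} A. Horn, On the eigenvalues of a matrix with prescribed singular values, Proc. Amer. Math. Soc. 5 (1954), 4--7.
\bibitem{KP} V. Katewa, F. Pasqualetti, Minimum-gain pole placement with sparse static feedback, arXiv:1805.08762.
\bibitem{KNV} J. Kautsky, N. K. Nichols, P. Van Dooren, Robust pole assignment in linear state feedback, Internat. J. Control 41 (1985), 1129--1155.
\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{LZ} G. Lebeau, E. Zuazua, Null-controllability of a system of linear thermoelasticity, Arch. Ration. Mech. Anal. 141 (1998), 297--329.
\bibitem{MX} V. Mehrmann, H. Xu, An analysis of the pole placement problem. II. The multi-input case, Electron. Trans. Numer. Anal. 5 (1997), 77--97.
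\bibitem{Mu} I. Munteanu, A simple pole-shifting gain matrix $K$ which avoids solving Lyapunov equations, arXiv:2402.10489.
\bibitem{Ph} Pham The Lai, Meilleures estimations asymptotiques des restes de la fonction spectrale et des valeurs propres relatifs au laplacien, Math. Scand. 48 (1981), 5--38.
\bibitem{SNNP} R. Schmid, L. Ntogramatzidis, T. Nguyen, A. Pandey, A unified method for optimal arbitrary pole placement, arXiv:1405.1516.
\bibitem{Se} R. Seeley, An estimate near the boundary for the spectral function of the Laplace operator, Amer. J. Math. 102 (1980), 869--902.
\bibitem{Si} B. Simon, Trace Ideals and Their Applications, 2nd ed., Amer. Math. Soc., 2005.
\bibitem{SS} D. A. Spielman, N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel J. Math. 190 (2012), 83--91.
\bibitem{We} H. Weyl, Inequalities between the two kinds of eigenvalues of a linear transformation, Proc. Nat. Acad. Sci. USA 35 (1949), 408--411.
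\bibitem{Wo} W. M. Wonham, On pole assignment in multi-input controllable linear systems, IEEE Trans. Automat. Control 12 (1967), 660--665.
\bibitem{Xi} S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, ESAIM Control Optim. Calc. Var. 30 (2024).
\bibitem{XXZ} S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.
\end{thebibliography}

\end{document}
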